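# A COMPUTABLE RESIDUAL ERROR ESTIMATOR FOR OPTIMAL CONTROL WITH POINTWISE GRADIENT STATE-CONSTRAINTS ON POLYGONS AND POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear finite elements for elliptic optimal control problems with a pointwise bound on the gradient of the state are analyzed a posteriori. A residual estimator built only from the data and the discrete solution is shown to bound the errors in the control, the state and the multiplier. This holds on Lipschitz polygons and polyhedra, convex or not, for Lipschitz diffusion coefficients and all shape-regular meshes. No constraint qualification and no regularity of the multiplier are assumed. For the Laplacian in the plane with a Lipschitz bound, the estimator is efficient up to an explicit remainder on fine, mildly graded meshes. It tends to zero if the grading and the logarithmically weighted mesh size do. On quasi-uniform meshes of non-convex polygons, the remainder can be dropped under regularity and non-degeneracy conditions.

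*Mathematics subject classification:* 65N30, 65N15, 65N50, 49M25, 49K20.

*Key words:* A posteriori error estimates, Gradient constraints, State constraints, Re-entrant corners, Reliability, Efficiency.

## 1. Introduction

We consider the optimal control problem

$$
\begin{cases}
\text{minimize} & J(y,u):=\frac12\|y-y_d\|_0^2+\frac\alpha2\|u\|_0^2\quad\text{over }(y,u)\in V\times L^2(\Omega),\\
\text{subject to} & Ay=u+f\ \text{ in }V^*,\qquad |\nabla y|\le\psi\ \text{ a.e. in }\Omega.
\end{cases}\tag{P}
$$

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz polygon or polyhedron with boundary $\Gamma$, and $V=H_0^1(\Omega)$. The operator $A=-\operatorname{div}(a\nabla\cdot)+d$ has a symmetric, uniformly positive definite, Lipschitz matrix $a$, and $0\le d\in L^\infty(\Omega)$. Further, $\alpha>0$, $f,y_d,\psi\in L^2(\Omega)$, and $\psi\ge\underline\psi$ for a constant $\underline\psi>0$.

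Gradient bounds model limits on stresses, and they matter most at re-entrant corners and edges. There the Slater condition used in the classical theory [3] is not available. For this situation, Hintermüller, Hinze and Hoppe [10, Theorem 4.1] derived the estimate

$$
\|y-y_h\|_{W_0^{1,r}}^2+\|u-u_h\|_0^2\lesssim\hat\eta_y^2+\hat\eta_p^2+\hat\eta_y-\langle w,y-y_h\rangle\tag{1.1}
$$

on quasi-uniform meshes. Here $\hat\eta_y$ and $\hat\eta_p$ are residuals of the state and adjoint equations, and $w$ is the exact multiplier. The right-hand side therefore contains an unknown quantity. Moreover, (1.1) presupposes $w\in W^{-1,s}(\Omega)$ and an adjoint state in $W_0^{1,s}(\Omega)$, where $1/r+1/s=1$. This can fail on every non-convex polygon (Example 5.1).

For bounds on the state itself, computable estimators under a Slater condition are due to Rösch and Wachsmuth [15] and to Rösch, Siebert and Steinig [14]. Goal-oriented estimates for barrier methods are found in [18]. For gradient bounds, a priori estimates are given in [4, 13], and Wollner treated non-smooth domains in [19, 20]. The a posteriori identities of [1] concern the Dirichlet energy under a gradient bound and require a feasible approximation. For (P) none is at hand. The discrete state does not belong to an $L^2$-control, and the exact state of the discrete control generally has an unbounded gradient at re-entrant corners. We know of no earlier computable residual bound for (P).

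For the discretization used in [10] we prove the following.

* A computable estimator $\eta$ bounds a total error $\mathcal E$ on every shape-regular mesh, under the standing assumptions alone (Theorem 4.1). This error includes the left-hand side of (1.1) with $r=2$, as well as the multiplier error.
* Let $n=2$, $A=-\Delta$, and let $\psi$ be Lipschitz. On fine, mildly graded meshes, $\eta^2\lesssim\mathcal E^2+\mathcal R$ with an explicit remainder $\mathcal R$ (Theorem 5.1). If the grading and the logarithmically weighted mesh size tend to zero, then $\eta\to0$, with no regularity assumption on the solution (Theorem 5.2).
* In the same setting, $\eta\simeq\mathcal E$ on fine quasi-uniform meshes of a non-convex polygon, provided that $f$ is Lipschitz, $D^2y$ is as integrable as the strongest dual singular function, and the adjoint state contains that function (Theorem 5.3).

Efficiency and convergence are not claimed for $n=3$, for variable coefficients or for unbounded $\psi$. Curved boundaries and cracks, which [10] admits, are not treated.

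As in [15], the upper bound comes from a feasible point close to the discrete solution. The new step is its construction. We smooth the discrete state with almost no increase of its gradient, and we remove the small residuals by potentials truncated before they reach a corner or an edge. Large residuals are left to the control, where they enter quadratically.

Section 2 treats the continuous problem and Section 3 the discrete one. Section 4 contains the estimator and the proof of its reliability. Efficiency and convergence are the subject of Section 5.

**Notation.** The norms of $H^k(D)$ and $L^\infty(D)$ are $\|\cdot\|_{k,D}$ and $\|\cdot\|_{\infty,D}$, and $D=\Omega$ is omitted. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$-product, $a(\cdot,\cdot)$ for the form of $A$, and $A_0=A-d$. The set $\Sigma$ consists of the corners ($n=2$) or the closed edges ($n=3$) of $\Omega$. We put $\rho=\operatorname{dist}(\cdot,\Sigma)$ and $\Omega_r=\{x\in\Omega:\rho(x)<r\}$. We fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and set $\chi_r=\chi(\rho/r)$. Constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, $a$, $d$, $\alpha$, $\underline\psi$, $\|f\|_0$, $\|y_d\|_0$ and the mesh constants of Section 3.

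## 2. Optimality Characterization and Regularity of Feasible States

### 2.1. Optimality characterization

Let
$$
\hat V=\{v\in V:Av\in L^2(\Omega)\},\qquad \hat K=\{v\in\hat V:|\nabla v|\le\psi\text{ a.e.}\},\qquad X=H^2(\Omega)\cap V\subset\hat V.
$$
Since $0\in\hat K$, problem (P) has a unique solution $(y,u)$, and $\|u\|_0\lesssim1$. As in [10, Theorem 2.1], define $p\in L^2(\Omega)$ and $w\in\hat V^*$ by
$$
p=-\alpha u,\qquad\langle w,v\rangle=(p,Av)-(y-y_d,v).
$$
By convexity, optimality of $y\in\hat K$ is equivalent to
$$
\langle w,v-y\rangle\le0\qquad\text{for all }v\in\hat K.\tag{2.1}
$$
Nothing more is assumed about $w$.

### 2.2. Regularity of feasible states

We use two elementary properties of Lipschitz polytopes. First, $|\Omega_r|\lesssim r^2$. Second, there is $c_0\in(0,\frac12]$ such that for each $x\in\bar\Omega\setminus\Sigma$,
$$
\Omega\cap B(x,c_0\rho(x))=H\cap B(x,c_0\rho(x)),\quad\text{where $H$ is a half-space or }\mathbb R^n.\tag{2.2}
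$$
We also use the regularized distance to a closed set [16, Chap. VI, §2]. It is smooth off the set and comparable to the distance, and its $k$-th derivatives are $O(\mathrm{dist}^{1-k})$. The constants do not depend on the set.

Wollner [19] observed that a gradient bound suppresses the corner singularities. We prove the version we need.

**Lemma 2.1.** *If $v\in\hat V$ and $\nabla v$ is bounded, then $v\in X$ and $\|v\|_2\lesssim\|Av\|_0$. Moreover, $v$ is an $H^2$-limit of functions in $X$ that vanish near $\Sigma$.*

*Proof.* First let $v\in X$ vanish near $\Sigma$. If $\phi\in X$ is supported in a ball as in (2.2), odd reflection and integration by parts give $(D^2v,D^2\phi)=(\Delta v,\Delta\phi)$. A partition of unity yields $\|D^2v\|_0=\|\Delta v\|_0$. A linear change of variables gives the corresponding inequality for constant coefficients. Freezing the coefficients then gives
$$
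\|v\|_2\lesssim\|Av\|_0+\|v\|_1\lesssim\|Av\|_0.
$$

Now let $v$ be as in the lemma. By (2.2) and local elliptic regularity, $v$ is in $H^2$ away from $\Sigma$. Let $\tilde\rho$ be the regularized distance to $\Sigma$, and put $\zeta_k=1-\chi(-k^{-1}\log\tilde\rho)$. Then $\rho|\nabla\zeta_k|+\rho^2|D^2\zeta_k|\lesssim1/k$. Since $|v|\le\rho\|\nabla v\|_\infty$,
$$
\|A(\zeta_kv)-\zeta_kAv\|_0^2\lesssim\frac{\|\nabla v\|_\infty^2}{k^2}\int_{\{e^{-2k}<\tilde\rho<e^{-k}\}}\rho^{-2}\lesssim\frac{\|\nabla v\|_\infty^2}{k}.
$$
Thus $A(\zeta_kv)\to Av$ in $L^2$. By the first step, $(\zeta_kv)$ is a Cauchy sequence in $H^2$, and the assertions follow. □

## 3. Discrete Problem and Mesh Functions

Let $\mathcal T_h$ belong to a shape-regular family of conforming simplicial meshes of $\Omega$. Elements $T$ are closed, $\omega_T$ is the union of the elements meeting $T$, and $E$ denotes an interior face with unit normal $\mathbf n_E$ and jump $[\cdot]_E$. With $h_T$ and $h_E$ denoting diameters, put
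$$
h=\max_Th_T\le1,\qquad h_{\min}=\min_Th_T,\qquad\ell_h=1+|\log h_{\min}|.
$$
We have
$$
\operatorname{dist}(T,\bar\Omega\setminus\omega_T)\gtrsim h_T,\qquad\operatorname{dist}(T,\Sigma)\gtrsim h_T\ \text{ if }T\cap\Sigma=\emptyset.\tag{3.1}
$$
Indeed, the sum of the hat functions of the vertices of $T$ equals one on $T$, vanishes on these sets, and has Lipschitz constant $\lesssim h_T^{-1}$.

A *mesh function with grading* $\gamma\in[0,1]$ is a positive $\gamma$-Lipschitz function $\mathfrak h$ on $\mathbb R^n$ with $\mathfrak h\simeq h_T$ on each $T$, the constants being fixed for the family; compare [6]. Every shape-regular family admits $\gamma=1$, and quasi-uniform families admit $\gamma=0$.

There is a smooth function $\epsilon$ with
$$
\epsilon\simeq\mathfrak h,\qquad|\nabla\epsilon|\lesssim\gamma,\qquad|D^2\epsilon|\lesssim\mathfrak h^{-1}.\tag{3.2}
$$
For $\gamma=0$ take $\epsilon=\mathfrak h$. Otherwise take $\gamma$ times the regularized distance of $(x,0)\in\mathbb R^{n+1}$ to the epigraph of $\mathfrak h/\gamma$.

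Let $V_h\subset V$ be the space of continuous piecewise affine functions and $I_h$ the nodal interpolation. Let $P_h$ and $\Pi_h$ be the $L^2$-projections onto $V_h$ and onto the piecewise constants, and put $\psi_h=\Pi_h\psi$. The discrete problem of [10] minimizes $J$ over $V_h\times L^2(\Omega)$ subject to (3.3a) below and $|\nabla y_h|\le\psi_h$. By [10, Lemmas 3.1 and 3.2], it has a unique solution, and there are $p_h\in V_h$ and a piecewise constant field $\boldsymbol\mu_h$ such that, for all $\phi_h\in V_h$,
$$
a(y_h,\phi_h)=(u_h+f,\phi_h),\tag{3.3a}
$$
$$
a(\phi_h,p_h)=(y_h-y_d,\phi_h)+(\boldsymbol\mu_h,\nabla\phi_h),\tag{3.3b}
$$
$$
p_h=-\alpha u_h,\qquad|\nabla y_h|\le\psi_h,\qquad\boldsymbol\mu_h\cdot\nabla y_h=\psi_h|\boldsymbol\mu_h|.\tag{3.3c}
$$
We fix any such $\boldsymbol\mu_h$ and put $\langle w_h,v\rangle=(\boldsymbol\mu_h,\nabla v)$. Testing (3.3a) with $p_h$ and (3.3b) with $y_h$ gives
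$$
\alpha(u_h,u_h+f)+(y_h,y_h-y_d)+\int_\Omega\psi|\boldsymbol\mu_h|=0.
$$
Hence
$$
\|u_h\|_0+\|y_h\|_1+\int_\Omega\psi|\boldsymbol\mu_h|\lesssim1.\tag{3.4}
$$

## 4. A Computable Residual Based Estimator

The state residuals are evaluated for a function $v_h\in V_h$ that vanishes on all elements meeting $\Sigma$. Any such function is allowed in this section. Our standard choice is
$$
v_h=I_h(\chi_\delta y_h),\qquad\delta=h^{1/2}.\tag{4.1}
$$
Define $g_h\in V_h$ by $(g_h,\phi_h)=(a\nabla v_h,\nabla\phi_h)$ for all $\phi_h\in V_h$. Let $m=2$ if $\psi$ is bounded, and $m=1$ otherwise. The local indicators are
$$
\begin{aligned}
\xi_T&=h_T\big(\|g_h\|_{\infty,\omega_T}+\|u_h\|_{\infty,\omega_T}+\operatorname{Lip}(a)\|\nabla v_h\|_{\infty,\omega_T}\big)+\max_{E\cap T\ne\emptyset}|[\nabla v_h]_E|,\\
\eta_{p,T}&=h_T^m\|y_h-y_d+\operatorname{div}(a\nabla p_h)-dp_h\|_{0,T},\\
\eta_{p,E}&=h_E^{m-1/2}\|\mathbf n_E\cdot[\boldsymbol\mu_h-a\nabla p_h]_E\|_{0,E},\\
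\nu_T&=\big(\|\nabla v_h\|_{\infty,\omega_T}/\operatorname{ess\,inf}_T\psi-1\big)_+.
\end{aligned}
$$
The estimator is $\eta^2=\eta_y^2+\eta_p^2+\eta_c^2$, where
$$
\eta_y^2=\min_{\tau\ge0}\Big\{\ell_h\tau+\sum_{T:\,\xi_T>\tau}h_T^{n-2}\xi_T^2\Big\}+\gamma\max_T\xi_T,\tag{4.2a}
$$
$$
\eta_p^2=\sum_T\eta_{p,T}^2+\sum_E\eta_{p,E}^2,\tag{4.2b}
$$
$$
\eta_c^2=\|g_h+dv_h-u_h-f\|_0^2+|(\boldsymbol\mu_h,\nabla(y_h-v_h))|+\max_T\nu_T.\tag{4.2c}
$$
The minimum in (4.2a) is attained at $0$ or at one of the $\xi_T$. Besides local computations, evaluating $\eta$ takes one mass matrix solve and one sort.

We measure the error by
$$
\mathcal E^2=\|u-u_h\|_0^2+\|y-y_h\|_1^2+\|w-w_h\|_{X^*}^2+\mathcal C_h,\qquad
\mathcal C_h=\int_\Omega\big(\psi|\boldsymbol\mu_h|-\boldsymbol\mu_h\cdot\nabla y\big)\ge0.
$$
Including the multiplier error follows [17]. Complementarity defects like $\mathcal C_h$ appear in the error measures of [1].

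**Theorem 4.1.** *Under the standing assumptions on (P), for every shape-regular mesh and every $v_h\in V_h$ that vanishes on the elements meeting $\Sigma$,*
$$
\mathcal E\lesssim\eta.
$$

The proof rests on three lemmas. The first reduces the theorem to the construction of a feasible state.

**Lemma 4.1.** *Every $\tilde y\in\hat K$ satisfies*
$$
\mathcal E^2\lesssim\eta_p^2+\|A\tilde y-f-u_h\|_0^2+\|\tilde y-y_h\|_1^2+(\boldsymbol\mu_h,\nabla(y_h-\tilde y)).
$$

*Proof.* The functional $\langle S,v\rangle=a(v,p_h)-(y_h-y_d,v)-(\boldsymbol\mu_h,\nabla v)$ vanishes on $V_h$. Elementwise integration by parts and Scott–Zhang interpolation give $|\langle S,v\rangle|\lesssim\eta_p\|v\|_m$ for $v\in V\cap H^m(\Omega)$. For $v\in\hat V$ we have
$$
\langle w-w_h,v\rangle=\alpha(u_h-u,Av)+(y_h-y,v)+\langle S,v\rangle.\tag{4.3}
$$
In particular,
$$
\|w-w_h\|_{X^*}\lesssim\|u-u_h\|_0+\|y-y_h\|_0+\eta_p.\tag{4.4}
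$$

Let $e=\tilde y-y$. By (3.3c), $\langle w_h,e\rangle=\mathcal C_h-(\boldsymbol\mu_h,\nabla(y_h-\tilde y))$. Thus (2.1) and (4.3) yield
$$
\mathcal C_h+\alpha\|Ae\|_0^2+\|e\|_0^2\le(\boldsymbol\mu_h,\nabla(y_h-\tilde y))+\alpha(A\tilde y-f-u_h,Ae)+(\tilde y-y_h,e)-\langle S,e\rangle.
$$
We have $\|e\|_m\lesssim\|Ae\|_0$, by ellipticity if $m=1$ and by Lemma 2.1 if $m=2$. Young's inequality, the triangle inequality and (4.4) finish the proof. □

Next we smooth $v_h$. Mollifiers of variable radius have been used for gradient constraints in [11]. Here the radius follows the mesh, and the boundary values are preserved by reflection.

**Lemma 4.2.** *There is $\bar v\in V\cap W^{2,\infty}(\Omega)$ such that, on each $T$,*
$$
h_T^{-1}|\bar v-v_h|+|\nabla(\bar v-v_h)|+h_T|D^2\bar v|\lesssim\xi_T,\qquad
|\nabla\bar v|\le\|\nabla v_h\|_{\infty,\omega_T}+C\gamma\xi_T.\tag{4.5}
$$

*Proof.* Multiply $\epsilon$ from (3.2) by a small fixed constant, and put $B_x=B(x,2\epsilon(x))$ for $x\in T$. By (3.1), $B_x\cap\Omega\subset\omega_T$. Also by (3.1), either $v_h=0$ on $B_x\cap\Omega$, or $2\epsilon(x)\le c_0\rho(x)$. In the first case, extend $v_h$ to $B_x$ by zero. In the second, extend it oddly across the hyperplane from (2.2), if that hyperplane meets $B_x$.

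Let $k\ge0$ be a smooth radial kernel of unit mass, supported in the unit ball, and set
$$
\bar v(x)=\int k(z)\,v_h(x+\epsilon(x)z)\,dz.
$$
The extensions used at nearby points agree on the region of integration, so $\bar v$ is smooth. It vanishes on $\Gamma$ by oddness.

Let $P$ be the affine function that equals $v_h$ on $T$. The oscillation of $\nabla v_h$ on $\omega_T$ is $\lesssim\xi_T$. If $B_x$ meets $\Gamma$ in the second case, it meets an element with a face in the hyperplane, and there $v_h$ is an odd affine function. Hence $|\nabla(v_h-P)|\lesssim\xi_T$ and $|v_h-P|\lesssim h_T\xi_T$ on all of $B_x$.

The averaging reproduces $P$. Differentiating the kernel and using (3.2) therefore gives the first estimate. The second follows from
$$
\nabla\bar v(x)=\int k(z)\nabla v_h(x+\epsilon z)\,dz+\nabla\epsilon(x)\int k(z)\,z\cdot\nabla(v_h-P)(x+\epsilon z)\,dz.\qquad\square
$$

Maximum norm estimators for gradients, such as those of [5], must stay away from re-entrant corners. The next lemma holds up to $\Sigma$ because it solves the equation only approximately.

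**Lemma 4.3.** *Let $\mathbf F\in H(\operatorname{div};\Omega)$ satisfy $|\mathbf F|+h_T|\operatorname{div}\mathbf F|\le\tau$ on each $T$. Then there is $z\in X$ with*
$$
\|\nabla z\|_\infty+\|A_0z-\operatorname{div}\mathbf F\|_0\lesssim\ell_h\tau.
$$

*Proof.* Let $x_i$ run through all vertices, with hat functions $\varphi_i$ and $h_i=\operatorname{diam}\operatorname{supp}\varphi_i$. Put
$$
G_i=\operatorname{div}(\varphi_i\mathbf F),\qquad R_i=c_0\rho(x_i),\qquad d_i(x)=h_i+|x-x_i|.
$$
Then $|G_i|\lesssim\tau/h_i$. The finite overlap of the supports and the bound $|\Omega_r|\lesssim r^2$ imply
$$
\sum_i\frac{h_i^n}{d_i(x)^n}\lesssim\int_\Omega\frac{dx'}{(h_{\min}+|x-x'|)^n}\lesssim\ell_h,\qquad\int_\Omega(\rho+h_{\min})^{-2}\lesssim\ell_h.\tag{4.6}
$$

If $R_i<4h_i$, then $|G_i|\lesssim\tau/(\rho+h_{\min})$. The sum of these $G_i$ has $L^2$-norm $\lesssim\ell_h^{1/2}\tau$, and we leave it uncorrected.

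Let $R_i\ge4h_i$, and let $H_i$ be the set from (2.2) for $x_i$. Let $\mathcal G_i$ be the Dirichlet Green's function of $-\operatorname{div}(a(x_i)\nabla\cdot)$ in $H_i$, or the fundamental solution if $H_i=\mathbb R^n$. Put
$$
z_i(x)=\int\mathcal G_i(x,x')G_i(x')\,dx'=-\int\nabla_{x'}\mathcal G_i(x,x')\cdot(\varphi_i\mathbf F)(x')\,dx'.
$$
By the reflection formula, the derivatives of $\mathcal G_i$ of total order $l\ge1$ are $O(|x-x'|^{2-n-l})$. We use the first representation for the derivatives of $z_i$ near $x_i$, and the second otherwise. This gives
$$
|z_i|\lesssim\tau h_i^nd_i^{1-n},\qquad|\nabla z_i|\lesssim\tau h_i^nd_i^{-n},\qquad\|D^2z_i\|_{0,H_i}\lesssim\|G_i\|_0\lesssim\tau h_i^{n/2-1},
$$
and $|D^2z_i|\lesssim\tau h_i^nd_i^{-n-1}$ outside $B(x_i,2h_i)$.

Let $\zeta_i$ be a standard cutoff, supported in $B(x_i,R_i)$ and equal to one on $B(x_i,R_i/2)$. Define $z=\sum_{R_i\ge4h_i}\zeta_iz_i\in X$. By (4.6), $\|\nabla z\|_\infty\lesssim\ell_h\tau$. Since $|a(x)-a(x_i)|\lesssim d_i(x)$,
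$$
|A_0(\zeta_iz_i)-G_i|\lesssim h_i|D^2z_i|\,1_{B(x_i,2h_i)}+\tau h_i^nd_i^{-n}+\tau h_i^nR_i^{-n-1}1_{B(x_i,R_i)}.
$$

We sum the three terms separately. By (4.6), the balls $B(x_i,2h_i)$ overlap at most $C\ell_h$ times. So the first sum has squared $L^2$-norm $\lesssim\ell_h\tau^2\sum_ih_i^n\lesssim\ell_h\tau^2$. The second sum is pointwise $\lesssim\ell_h\tau$.

For the third, $x\in B(x_i,R_i)$ implies $R_i\simeq\rho(x)\gtrsim h_{\min}$ and $\operatorname{supp}\varphi_i\subset B(x,C\rho(x))$. The corresponding $h_i^n$ add up to at most $C\rho(x)^n$. Thus the third sum is $\lesssim\tau/(\rho+h_{\min})$, and (4.6) completes the proof. □

**Proof of Theorem 4.1.** By (3.4) and (4.4), $\mathcal E^2\lesssim1+\eta_p^2$. We may therefore assume $\eta\le1$. Let $\tau$ realize the minimum in (4.2a), and put $\mathcal B=\{T:\xi_T>\tau\}$.

*Step 1: a smooth approximate state.* The piecewise constant field $\mathbf j=(\Pi_ha)\nabla v_h$ satisfies $(\mathbf j,\nabla\phi_h)=(g_h,\phi_h)$ on $V_h$. Flux equilibration on vertex patches [2, 7] gives a piecewise polynomial $\mathbf q\in H(\operatorname{div};\Omega)$ of fixed degree with $-\operatorname{div}\mathbf q=g_h$ and
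$$
\|\mathbf j-\mathbf q\|_{0,T}\lesssim h_T\|g_h\|_{0,\omega_T}+\sum_{E\cap T\ne\emptyset}h_E^{1/2}\|\mathbf n_E\cdot[\mathbf j]_E\|_{0,E}.
$$
An inverse estimate yields $|\mathbf j-\mathbf q|\lesssim\xi_T$ on $T$. By (4.5), the field $\mathbf F=a\nabla\bar v-\mathbf q$ satisfies
$$
A_0\bar v=g_h-\operatorname{div}\mathbf F,\qquad|\mathbf F|+h_T|\operatorname{div}\mathbf F|\lesssim\xi_T\ \text{ on }T.
$$

Let $\phi$ be continuous and piecewise affine, equal to zero at the vertices of the elements of $\mathcal B$ and to one at all other vertices. Apply Lemma 4.3 to $\phi\mathbf F$, with $C\tau$ in place of $\tau$, and put $\hat v=\bar v+z$. Every element on which $\phi\not\equiv1$ belongs to $\mathcal B$ or touches an element of $\mathcal B$ with a larger indicator. Hence
$$
\|\operatorname{div}((1-\phi)\mathbf F)\|_0^2\lesssim\sum_{T\in\mathcal B}h_T^{n-2}\xi_T^2\le\eta^2.
$$
Since $\ell_h\tau\le\eta^2\le\eta$, we obtain $\|A_0\hat v-g_h\|_0+\|\hat v-v_h\|_1\lesssim\eta$. Moreover, $a(v_h-y_h,\phi_h)=(g_h+dv_h-u_h-f,\phi_h)$, so $\|v_h-y_h\|_1\lesssim\eta_c$. Altogether,
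$$
\|A\hat v-f-u_h\|_0+\|\hat v-y_h\|_1\lesssim\eta.\tag{4.7}
$$

*Step 2: feasibility.* By (4.5) and Lemma 4.3, $|\nabla\hat v|\le(1+\theta)\psi$ with
$$
\theta=\max_T\nu_T+C\big(\gamma\max_T\xi_T+\ell_h\tau\big)\lesssim\eta^2.
$$
Thus $\tilde y=\hat v/(1+\theta)\in\hat K$. As $\|A\hat v\|_0\lesssim1$, estimate (4.7) also holds for $\tilde y$.

*Step 3: complementarity.* Write
$$
y_h-\tilde y=(y_h-v_h)-z+\theta\tilde y+(v_h-\bar v).
$$
By (3.4), the first three terms contribute at most $C(\eta_c^2+\ell_h\tau+\theta)\lesssim\eta^2$ to $(\boldsymbol\mu_h,\nabla(y_h-\tilde y))$. The last one contributes
$$
\sum_E\int_E\mathbf n_E\cdot[\boldsymbol\mu_h]_E\,(v_h-\bar v).
$$
Choose an element $T\supset E$. If $T\notin\mathcal B$, the integral is $\lesssim\tau\|\boldsymbol\mu_h\|_{L^1(\omega_T)}$. If $T\in\mathcal B$, it is bounded by a multiple of
$$
h_T^{n/2-1}\xi_T\cdot h_E^{3/2}\|\mathbf n_E\cdot[\boldsymbol\mu_h]_E\|_{0,E}\lesssim h_T^{n/2-1}\xi_T\big(\eta_{p,E}+h_T^{n/2-1}\xi_T\big).
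$$
Here we used $\|\nabla p_h\|_{\infty,\omega_T}\lesssim h_T^{-1}\|u_h\|_{\infty,\omega_T}\le h_T^{-2}\xi_T$. The sum over $E$ is therefore $\lesssim\eta^2$, and Lemma 4.1 gives the theorem. □

## 5. Efficiency and Convergence in the Plane

In this section $n=2$, $A=-\Delta$, $\psi$ is Lipschitz, and $v_h$ is given by (4.1). Constants may also depend on $\|\psi\|_{W^{1,\infty}}$. We define $\Delta_h:V_h\to V_h$ by $(-\Delta_hz_h,\phi_h)=(\nabla z_h,\nabla\phi_h)$.

### 5.1. Results

Fix $r_0$ so small that $\Omega_{2r_0}$ consists of disjoint circular sectors. Let $o_j$ be the re-entrant corners, with interior angles $\pi/\lambda_j$, so that $\frac12<\lambda_j<1$. Put $\lambda=\max_j\lambda_j$, and $\lambda=0$ if $\Omega$ is convex. With the polar angle $\vartheta$, let $s_j=(1-\chi_{r_0})\rho^{\lambda_j}\sin(\lambda_j\vartheta)$ on the sector at $o_j$, and $s_j=0$ elsewhere.

By Lemma 2.1, $\Theta:=|D^2y|+|f|$ belongs to $L^2(\Omega)$. Hence
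$$
\beta(t):=\|\Theta\|_{0,\{\Theta>t\}}\to0\qquad\text{as }t\to\infty.
$$

**Theorem 5.1.** *There are $c_1,\gamma_0,h_0>0$ with the following property. If $h\le h_0$ and $\gamma\le\gamma_0$, then for all $t,L\ge1$ with $L\gamma\le c_1$ and $Lht\le1$,*
$$
\eta^2\lesssim\mathcal E^2+\mathcal R,\qquad
\mathcal R=h^{1-\lambda}+\|f-P_hf\|_0^2+\beta(t)^2+ht^2+\ell_hLht+L^{-2}.
$$

**Theorem 5.2.** *Along every sequence of meshes with $\gamma\to0$ and $\ell_hh\to0$, both $\mathcal E$ and $\eta$ tend to zero.*

**Theorem 5.3.** *Let $\Omega$ be non-convex, let $f$ be Lipschitz, and let the meshes be quasi-uniform, with $\gamma=0$. Assume that*
$$
\sup_{t>0}\,t^{2/\lambda}\,|\{|D^2y|>t\}|<\infty,\qquad
\lim_{r\to0}\langle w,(1-\chi_r)s_j\rangle\ne0\ \text{ for some $j$ with }\lambda_j=\lambda.\tag{5.1}
$$
*Then $\eta\simeq\mathcal E$ for all sufficiently small $h$. Here the constants and the threshold for $h$ may depend on $f$ and the exact solution.*

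The first condition in (5.1) is the integrability of the dual singular function $\rho^{-\lambda}\sin(\lambda\vartheta)$. The second expresses that $p$ contains this function.

**Example 5.1.** On any non-convex polygon, choose $j$ with $\lambda_j=\lambda$. Let $y=\rho^{2-2\lambda}s_j$, $f=0$, $u=-\Delta y$, and take a constant $\psi\ge\|\nabla y\|_\infty$. Near $o_j$, the function $u=-4(1-\lambda)\rho^{-\lambda}\sin(\lambda\vartheta)$ is harmonic. So $y_d=y-\alpha\Delta u$, taken pointwise, lies in $L^2(\Omega)$.

By Green's formula and Lemma 2.1, $w$ vanishes on $\hat K$, and therefore $(y,u)$ is optimal. Green's formula outside a small disc around $o_j$ gives $|\langle w,(1-\chi_r)s_j\rangle|=4\pi\alpha(1-\lambda)$. Thus (5.1) holds.

In this example, $p\in W^{1,s}$ forces $s<2/(1+\lambda)$. On the other hand, the states of all $L^2$-controls lie in $W^{1,r}$ only if the conjugate exponent satisfies $s>2/(1+\lambda)$. Hence (1.1) does not apply.

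**Remark 5.1.** Theorem 5.2 covers adaptive loops with any marking rule and the following safeguard. Start from a constant $\mathfrak h_1$. In step $k$, halve $\mathfrak h_k$ on the marked elements to obtain $\mathfrak h_k'$, and generate a shape-regular mesh with the mesh function
$$
\mathfrak h_{k+1}(x)=\min\Big\{k^{-2},\ \inf_{x'}\big(\mathfrak h_k'(x')+|x-x'|/k\big)\Big\}.
$$
Then $\gamma\le1/k$, $h\lesssim k^{-2}$ and $\ell_h\lesssim k$. The test $\eta\le\mathrm{tol}$ is thus met after finitely many steps, and Theorem 4.1 then gives $\mathcal E\lesssim\mathrm{tol}$. We make no claim about the complexity of this loop.

### 5.2. Auxiliary estimates

By [9, §4.4], each $v\in\hat V$ has a unique decomposition
$$
v=v^0+\sum_j\sigma_js_j,\qquad v^0\in X,\qquad\|v^0\|_2+\sum_j|\sigma_j|\lesssim\|\Delta v\|_0.\tag{5.2}
$$
No nonzero affine function vanishes on both sides of a corner. Compactness and scaling therefore give
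$$
\|v\|_{\infty,\Omega_r}+\|\nabla v\|_{0,\Omega_r}\lesssim r\|D^2v\|_{0,\Omega_r}\qquad(v\in X,\ r\le r_0).\tag{5.3}
$$
We begin with the effect of the cutoff.

**Lemma 5.1.** *Let $h\le r\le r_0/3$, $z_h\in V_h$, $g\in L^2(\Omega)$ and $-\Delta_hz_h=P_hg$. With $\zeta=1-\chi_r$, all $\phi_h\in V_h$ satisfy*
$$
|(\nabla I_h(\zeta z_h),\nabla\phi_h)|\lesssim\big(\|g\|_{0,\Omega_{3r}}+r^{-1}\|\nabla z_h\|_{0,\Omega_{3r}}\big)\|\phi_h\|_{0,\Omega_{3r}}.
$$

*Proof.* With $R=\mathrm{id}-I_h$, the product on the left equals
$$
(g,I_h(\zeta\phi_h))-(2\nabla\zeta\cdot\nabla z_h+z_h\Delta\zeta,\phi_h)+(\nabla z_h,\nabla R(\zeta\phi_h))-(\nabla R(\zeta z_h),\nabla\phi_h).
$$
All integrands vanish outside $\Omega_{3r}$. For affine $q$ we have
$$
\|\nabla R(\zeta q)\|_{0,T}\lesssim h_T\big(r^{-1}\|\nabla q\|_{0,T}+r^{-2}\|q\|_{0,T}\big).
$$
The claim follows from $h_T\|\nabla\phi_h\|_{0,T}\lesssim\|\phi_h\|_{0,T}$ and $\|z_h\|_{0,\Omega_{3r}}\lesssim r\|\nabla z_h\|_{0,\Omega_{3r}}$. □

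**Lemma 5.2.** *Let $U=\Omega_{3\delta}$. For small $h$,*
$$
\eta_c^2\lesssim\|u-u_h\|_0^2+\|\Theta\|_{0,U}^2+\|f-P_hf\|_0^2+h^{1-\lambda}+\ell_hh.
$$

*Proof.* We first estimate $Z=\delta^{-1}(\|y_h\|_{\infty,U}+\|\nabla y_h\|_{0,U})$. Let $\hat y=\hat y^0+\sum_j\sigma_js_j$ be the exact state of $u_h$, and put $\Lambda=\sum_j|\sigma_j|h^{\lambda_j-1}$. Since $y\in X$, (5.2) gives $\|\hat y^0-y\|_2\lesssim\|u-u_h\|_0\lesssim1$. By Céa's lemma and interpolation,
$$
\|\nabla(\hat y-y_h)\|_0+\|\nabla(\hat y-I_h\hat y)\|_0+\|\hat y-I_h\hat y\|_\infty\lesssim h(1+\Lambda).
$$
For $K\ge1$ with $Kh\le r_0$, the boundedness of $\nabla y_h$ and (5.3) yield
$$
K^{1/2}h\Lambda\lesssim\|\nabla(\hat y-\hat y^0)\|_{0,\Omega_{Kh}}\lesssim Kh+h(1+\Lambda).
$$
A large fixed $K$ gives $\Lambda\lesssim1$. The discrete Sobolev inequality $\|\phi_h\|_\infty\lesssim\ell_h^{1/2}\|\nabla\phi_h\|_0$ then shows $\|\hat y-y_h\|_\infty\lesssim\ell_h^{1/2}h$. We split $y_h=\hat y^0+\sum_j\sigma_js_j+(y_h-\hat y)$ and use (5.3) and $\delta^2=h$. This gives
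$$
Z^2\lesssim\|u-u_h\|_0^2+\|\Theta\|_{0,U}^2+h^{1-\lambda}+\ell_hh.\tag{5.4}
$$

Let $b_h=y_h-v_h$. Then
$$
g_h-u_h-f=\Delta_hb_h+P_hf-f,\qquad(\boldsymbol\mu_h,\nabla b_h)=(\nabla b_h,\nabla p_h)-(y_h-y_d,b_h).
$$
We have $\|b_h\|_0\lesssim hZ$ and $\|u_h\|_{0,U}+\|f\|_{0,U}\lesssim\|u-u_h\|_0+\|\Theta\|_{0,U}$. So Lemma 5.1 and (5.4) bound the first two terms of (4.2c).

It remains to bound $\nu_T$. Let $\zeta_T=\max_T(1-\chi_\delta)$. Since $1-\chi$ is nonnegative with bounded second derivative, $|\nabla\chi_\delta|\lesssim\delta^{-1}\zeta_T^{1/2}$ on $T$. Compare $\nabla v_h$ with $\nabla(\chi_\delta y_h)$ at a point where $\zeta_T$ is attained. The interpolation estimate and Young's inequality give, on $T$,
$$
|\nabla v_h|\le(1-\zeta_T)\psi_h+C\zeta_T^{1/2}(Z+h^{1/2})+Ch^{1/2}Z\le\psi_h+C(Z^2+h).
$$
As $\psi$ is Lipschitz, $\max_T\nu_T\lesssim Z^2+h$. □

To avoid pollution from the corners, we localize the Ritz projection by a zero-order term, a device known from homogenization [8]. For $L\ge1$ and $\kappa=L\mathfrak h$, define $Q_hv\in V_h$ by
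$$
(\nabla(v-Q_hv),\nabla\phi_h)+(\kappa^{-2}(v-Q_hv),\phi_h)=0\qquad\text{for all }\phi_h\in V_h.
$$
With (5.2) and $\mathfrak h_j=\mathfrak h(o_j)$, put
$$
N(v)=\|v^0\|_2+\sum_j|\sigma_j|\mathfrak h_j^{\lambda_j-1},\qquad|z_h|_{2,h}^2=\sum_E|[\nabla z_h]_E|^2.
$$

**Lemma 5.3.** *There is $c_1>0$ such that the following holds for $L\gamma\le c_1$, with constants independent of $L$. For $v\in\hat V$,*
$$
\|\mathfrak h^{-1}\nabla(v-Q_hv)\|_0+L\|\kappa^{-2}(v-Q_hv)\|_0+|Q_hv|_{2,h}\lesssim N(v).\tag{5.5}
$$
*For each $t\ge1$ there are numbers $b_T\ge0$ with $\sum_Tb_T^2\lesssim\beta(t)^2$ and*
$$
h_T^{-1}\|\nabla(y-Q_hy)\|_{0,T}+\|\Theta\|_{0,T}\lesssim Lht+b_T.\tag{5.6}
$$

*Proof.* Write $\mathcal Dv=(\nabla v,\kappa^{-1}v)$. Let $\mathbf b\in L^2(\Omega)^3$, and let $e_h\in V_h$ solve $(\mathcal De_h,\mathcal D\phi_h)=(\mathbf b,\mathcal D\phi_h)$ on $V_h$. We claim that every Lipschitz weight $W>0$ with $\kappa|\nabla W|\le2c_1W$ satisfies
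$$
\|W\mathcal De_h\|_0\lesssim\|W\mathbf b\|_0.\tag{5.7}
$$
Let $W_T$ be a value of $W$ on $T$. Then $|W^2-W_T^2|\lesssim c_1L^{-1}W_T^2$ on $T$. By an inverse estimate, $\phi_h=I_h(W^2e_h)$ satisfies
$$
\|\mathcal D(\phi_h-W_T^2e_h)\|_{0,T}\lesssim c_1W_T^2\|\kappa^{-1}e_h\|_{0,T}.
$$
Testing with $\phi_h$ and absorbing this term for small $c_1$ proves (5.7).

For $\mathbf b=\mathcal D(v-I_hv)$ we have $e_h=Q_hv-I_hv$. Moreover,
$$
\|\mathfrak h^{-1}\mathbf b\|_0+|I_hv|_{2,h}\lesssim N(v).
$$
For $v^0$ this is the usual interpolation estimate. For $s_j$, use scaling on the elements at $o_j$, and $|D^2s_j|\lesssim\rho^{\lambda_j-2}$ with (3.1) on the others. The weight $W=1/\mathfrak h$ is admissible, so (5.5) follows.

Now let $v=y$ and $\beta_T=\|\Theta\|_{0,T\cap\{\Theta>t\}}$. Then
$$
h_T^{-1}\|\mathbf b\|_{0,T}\lesssim\|\Theta\|_{0,T}\lesssim th_T+\beta_T.
$$
Split $\mathbf b=\mathbf b'+\mathbf b''$, where $\mathbf b'$ is the restriction to the elements with $\beta_T\le th_T$. Split $e_h=e_h'+e_h''$ accordingly. With $W=1/\mathfrak h$ we get $\|\mathfrak h^{-1}\nabla e_h''\|_0\lesssim\beta(t)$.

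For $x_0\in T$, the weight $W=(1+c_1|x-x_0|/\kappa(x_0))^{-2}$ is admissible, because $\kappa$ is $c_1$-Lipschitz. Hence
$$
\|\nabla e_h'\|_{0,T}\lesssim ht\|W\|_0\lesssim ht\,Lh_T.
$$
This proves (5.6) with $b_T=\beta_T+h_T^{-1}\|\nabla e_h''\|_{0,T}$. □

The last lemma is a discrete counterpart of Lemma 2.1. Its proof uses an elliptic reconstruction in the sense of [12].

**Lemma 5.4.** *There are $K,\gamma_0,h_0>0$ with $K\gamma_0\le\frac12$ such that, for $\gamma\le\gamma_0$, $h\le h_0$ and $B_j=\Omega\cap B(o_j,K\mathfrak h_j)$,*
$$
|z_h|_{2,h}\lesssim\|\Delta_hz_h\|_0+\sum_j\mathfrak h_j^{-1}\|\nabla z_h\|_{0,B_j}\qquad\text{for all }z_h\in V_h.
$$

*Proof.* Let $K,L\ge1$ satisfy $K\gamma\le\frac12$, $L\gamma\le c_1$ and $K\mathfrak h_j\le r_0$. Let $z=z^0+\sum_j\sigma_js_j\in\hat V$ solve
$$
-\Delta z+\kappa^{-2}z=-\Delta_hz_h+\kappa^{-2}z_h.
$$
Then $z_h=Q_hz$. By (5.2) and (5.5), $\|z^0\|_2\lesssim\|\Delta_hz_h\|_0+L^{-1}N(z)$. On $B_j$ we have $\mathfrak h\simeq\mathfrak h_j$, so (5.3) and (5.5) give
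$$
|\sigma_j|(K\mathfrak h_j)^{\lambda_j}\lesssim\|\nabla z_h\|_{0,B_j}+K\mathfrak h_j\|z^0\|_2+\mathfrak h_jN(z).
$$
Consequently, with a constant independent of $K$ and $L$,
$$
N(z)\lesssim K\|\Delta_hz_h\|_0+\sum_j\mathfrak h_j^{-1}\|\nabla z_h\|_{0,B_j}+(K^{-1/2}+KL^{-1})N(z).
$$
Fix first $K$ and then $L$ so large that the last term can be absorbed, and choose $\gamma_0$ and $h_0$ accordingly. The claim follows from (5.5). □

### 5.3. Proofs of the theorems

In these proofs, $y_h^*=Q_hy$. It is the discrete state of the control $u^*=u+\kappa^{-2}(y-y_h^*)$, and (5.5) gives $\|u^*-u\|_0\lesssim L^{-1}$.

**Proof of Theorem 5.1.** Since $\|\Theta\|_{0,U}^2\lesssim\beta(t)^2+ht^2$, Lemma 5.2 gives $\eta_c^2\lesssim\mathcal E^2+\mathcal R$.

For $\eta_p$, note that $\sum_T\eta_{p,T}^2\lesssim h^4$ and that $J_E=\mathbf n_E\cdot[\nabla p_h-\boldsymbol\mu_h]_E$ is constant on $E$. Take disjointly supported bumps $\phi_E\in C_c^\infty(\Omega)$ of height one, on discs of radius $\simeq h_E$ around the edge midpoints, each meeting no other edge. Put
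$$
\phi=\sum_Eh_E^3J_E\phi_E,\qquad Y^2=\sum_E\eta_{p,E}^2=\sum_Eh_E^4J_E^2.
$$
Then $\|\phi\|_2\lesssim Y$, $\|\phi\|_0\lesssim h^2Y$, and $Y^2\lesssim|\langle S,\phi\rangle|+|(y_h-y_d,\phi)|$. By (4.3), $\|S\|_{X^*}\lesssim\mathcal E$. Hence $\eta_p\lesssim\mathcal E+h^2$.

For $\eta_y$, apply Lemma 5.4 to $z_h=v_h-y_h^*$. We have
$$
\|\Delta_hz_h\|_0\le\|g_h-u^*-f\|_0\lesssim\eta_c+\mathcal E+L^{-1}.
$$
Only boundedly many elements meet $B_j$, and $v_h=0$ there for small $h$. By (5.3) and (5.6),
$$
\mathfrak h_j^{-1}\|\nabla z_h\|_{0,B_j}\lesssim\|\Theta\|_{0,U}+Lht+\beta(t).
$$
Since $Lht\le1$, we conclude that $|z_h|_{2,h}^2\lesssim\mathcal E^2+\mathcal R$.

Trace and inverse estimates give
$$
\xi_T\lesssim h_T^{-1}\|\nabla(y-y_h^*)\|_{0,\omega_T}+\|\Theta\|_{0,\omega_T}+\|g_h-u-f\|_{0,\omega_T}+\|u-u_h\|_{0,\omega_T}+\max_{E\cap T\ne\emptyset}|[\nabla z_h]_E|.
$$
By (5.6), it follows that $\xi_T\le CLht+\tilde b_T$ with $\sum_T\tilde b_T^2\lesssim\mathcal E^2+\mathcal R$. Take $\tau=2CLht$ in (4.2a). Then $\xi_T>\tau$ implies $\xi_T\le2\tilde b_T$. Finally,
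$$
\gamma\max_T\xi_T\lesssim Lht+\gamma^2+\sum_T\tilde b_T^2,\qquad\gamma\le c_1/L.
$$
Hence $\eta_y^2\lesssim\mathcal E^2+\mathcal R$. □

**Proof of Theorem 5.2.** Let $t,L\to\infty$ so slowly that $L\gamma\le c_1$ and $ht^2+\ell_hLht\to0$. Then $\mathcal R\to0$, and by Theorem 5.1 it suffices to prove $\mathcal E\to0$.

*Control and state.* By (5.6), $\|\nabla y_h^*-\Pi_h\nabla y\|_\infty\to0$. Since $|\Pi_h\nabla y|\le\psi_h$, there are factors $\theta_h\to1$ such that $\theta_hy_h^*$ is feasible for the discrete problem. Its control $\theta_h(u^*+f)-f$ tends to $u$. Hence $\limsup J(y_h,u_h)\le J(y,u)$.

Along any subsequence on which $u_h$ converges weakly, $y_h$ converges in $V$ to the state of the limit. This limit is feasible, and it is optimal by lower semicontinuity. Uniqueness and the convergence of the costs give $u_h\to u$ in $L^2(\Omega)$ and $y_h\to y$ in $V$.

*Complementarity.* By (3.3) and (3.4),
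$$
\mathcal C_h=(p_h,u_h-u^*)-(y_h-y_d,y_h-y_h^*)+(\boldsymbol\mu_h,\nabla y_h^*-\Pi_h\nabla y)\to0.
$$

*Multiplier.* By (4.4), it remains to show $\eta_p\to0$. With $M_T=\int_T|\boldsymbol\mu_h|$,
$$
\eta_p^2\lesssim h^4+\|p_h-\Pi_hp_h\|_0^2+\sum_TM_T^2.
$$
The second term tends to zero because $p_h\to p$. In view of (3.4), we only need $\max_TM_T\to0$.

Fix $K\ge3$. If $\operatorname{dist}(T,\Gamma)>Kh_T$, choose $x_0\in T$ and $r=h_T$. Otherwise choose $x_0\in\Gamma$ nearest to $T$ and $r=(K+1)h_T$. Put
$$
\zeta=\min\Big\{1,\frac{\log_+(Kr/|x-x_0|)}{\log K}\Big\},\qquad\phi_h=I_h\big(\zeta\,(y_h-y_h(x_0))\big).
$$
In both cases $\phi_h\in V_h$ and $\zeta=1$ on $T$. Once $K^2\gamma$ is small, all elements meeting $\operatorname{supp}\zeta$ have diameter $\simeq h_T$. We also have
$$
|\nabla\zeta|\le\frac1{\max\{r,|x-x_0|\}\log K},\qquad|y_h(x)-y_h(x_0)|\lesssim|x-x_0|.
$$
Therefore $|\nabla\phi_h-\zeta\nabla y_h|\lesssim1/\log K$. Now (3.3), (3.4) and an inverse estimate for $p_h$ yield
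$$
\underline\psi M_T\le(\boldsymbol\mu_h,\nabla\phi_h)+\frac C{\log K}\le C_K\big(\|p_h\|_{0,\Omega\cap B(x_0,CK^2h)}+h\big)+\frac C{\log K}.
$$
The bracket tends to zero uniformly in $T$, since $p_h\to p$ in $L^2(\Omega)$. Letting $K\to\infty$ afterwards completes the proof. □

**Proof of Theorem 5.3.** By (5.1), $\beta(t)^2\lesssim t^{2-2/\lambda}$. Also $\|f-P_hf\|_0^2\lesssim h$. Choose $t=h^{-\lambda/2}$ and $L=h^{-(1-\lambda)/2}$, so that $Lht=h^{1/2}$. Since $\lambda>\frac12$, we get $\mathcal R\lesssim h^{1-\lambda}$. By Theorems 4.1 and 5.1, it suffices to prove $\mathcal C_h\gtrsim h^{1-\lambda}$.

Condition (5.1) implies $y\in W^{2,q}(\Omega)$ for some $q>2$. So $\nabla y$ is continuous on $\bar\Omega$, and it vanishes at the corners. Fix $r\le r_0/6$ such that $|\nabla y|\le\psi/2$ on $\Omega_{6r}$ and $s=(1-\chi_r)s_j$ satisfies $\langle w,s\rangle\ne0$.

Let $s_h$ be the Ritz projection of $s$, and put $\phi_h=I_h((1-\chi_{2r})s_h)$. For small $h$, this function vanishes outside $\Omega_{6r}$, and $\phi_h\to s$ in $V$. From $\|\nabla(s_h-I_hs)\|_0\lesssim h^\lambda$ and an inverse estimate we obtain $\|\nabla\phi_h\|_\infty\lesssim h^{\lambda-1}$.

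By Lemma 5.1, $\Delta_h\phi_h$ is bounded in $L^2(\Omega)$, so it converges weakly to $\Delta s$. Theorem 5.2 gives $p_h\to p$ and $y_h\to y$, and therefore
$$
(\boldsymbol\mu_h,\nabla\phi_h)=-(p_h,\Delta_h\phi_h)-(y_h-y_d,\phi_h)\to\langle w,s\rangle\ne0.
$$
For small $h$ it follows that $1\lesssim h^{\lambda-1}\int_{\Omega_{6r}}|\boldsymbol\mu_h|\lesssim h^{\lambda-1}\mathcal C_h$. □
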